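# Dominance of Plug-in Predictive Densities Under S-Hellinger Distances in Spherical Models with a Residual Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ommane and Ouassou (2019) showed, for normal models with known variances, that recentring an equivariant predictive density improves its S-Hellinger risk whenever the new centre improves the quadratic risk at a reduced variance. We obtain a dominance theorem for every spherically symmetric sampling density, of unknown form and scale, with a residual vector of dimension $n\ge2$. The centre is any regular pseudo-Bayes estimator that satisfies the usual differential inequality for quadratic loss, with no reduction of the constants. The same centre works for all $\alpha\in[0,1]$, and for all target densities and fixed predictive shapes that are scale mixtures of normals in $L^{1+\alpha}$. It also works for point estimation under every continuous nondecreasing concave function of the squared error. For estimators of the form $X+S\nabla\log m(X)/(n+2)$, where $S$ is the residual sum of squares, superharmonicity of $\sqrt m$ is necessary as well as sufficient for this robust improvement. The theorem on concave losses is false for $n=1$. Finally, the reduced variance of the earlier theorem cannot be increased if arbitrary centres are allowed.

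**Key words:** S-Hellinger distances, predictive density estimation, Stein estimation, concave loss, spherical symmetry, unknown scale, localization.

**AMS 2010 Mathematics Subject Classification:** 62H12, 62C20, 62F10, 60E15.

**Résumé.** Nous considérons un modèle à densité sphérique inconnue, avec un vecteur résiduel de dimension $n\ge2$. Tout estimateur pseudo-bayésien régulier qui vérifie l'inégalité différentielle usuelle est au moins aussi bon que $X$ sous toute fonction continue, croissante et concave de l'erreur quadratique. On en déduit des résultats de domination pour des densités prédictives de forme fixée sous les distances S-Hellinger. L'énoncé sur les pertes concaves est faux pour $n=1$.

## 1. Introduction

Let $X\in\mathbb R^d$ and $U\in\mathbb R^n$ be observed, with $d\ge3$, and let $Y\in\mathbb R^d$ be a future observation, where

$$(X,U)\sim p(\|x-\theta\|^2+\|u\|^2),\qquad Y\sim q(y-\theta).\tag{1}$$

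Both the location $\theta$ and the function $p$ are unknown. Throughout, $S=\|U\|^2$ and $N=n+2$. A predictive density $\hat q$ is judged by the S-Hellinger distance of Ghosh et al. (2017),

$$D_{S_\alpha}(\theta,\hat q)=\frac{2}{1+\alpha}\int_{\mathbb R^d}\big(\hat q^{\,\beta}(y)-q^\beta(y-\theta)\big)^2dy,\qquad \beta=\frac{1+\alpha}2,\quad 0\le\alpha\le1,\tag{2}$$

and by its expectation $R_{S_\alpha}(\theta,\hat q)$. For a fixed density $q_0$, we compare the plug-in type estimator $\hat q_{\hat\theta}(y)=q_0(y-\hat\theta)$ with the equivariant estimator $\hat q_X$.

Ommane and Ouassou (2019) take $X\sim\mathcal N_d(\theta,\sigma_x^2I_d)$ and $Y\sim\mathcal N_d(\theta,\sigma_y^2I_d)$ with known variances. Their benchmark $\hat q_{mre}$ is $\hat q_X$ with $q_0=\mathcal N_d(0,(\sigma_y^2+\beta\sigma_x^2)I_d)$. Their Theorem 3 extends the $L_2$ result of Kubokawa et al. (2015). It states that $\hat q_{\hat\theta}$ dominates $\hat q_{mre}$ if $\hat\theta(W)$ dominates $W\sim\mathcal N_d(\theta,\sigma_s^2I_d)$ under quadratic loss, where

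$$\sigma_s^2=\frac{\gamma\sigma_x^2}{\gamma+\sigma_x^2}<\sigma_x^2,\qquad \gamma=\sigma_x^2+\frac{2\sigma_y^2}{\beta}.\tag{3}$$

They leave scale mixtures of normals and unknown scale as open problems.

The reduced variance comes from bounding a concave loss by its tangent. This device goes back to Brandwein and Strawderman (1980), and is also used by Marchand and Strawderman (2020) and Hobbad et al. (2021). It gives bounds on the shrinkage that depend on the loss and on the sampling density. Under normal sampling and divergence loss, Baranchik's class was treated directly by Ghosh, Mergel and Datta (2008) and, for unknown variance, by Ghosh and Mergel (2009). Under quadratic loss much more is known: with a residual vector, one differential inequality gives improvement for all spherical laws at once. See Cellier et al. (1989), Cellier and Fourdrinier (1995) and Fourdrinier et al. (2018).

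We prove that, for regular pseudo-Bayes estimators and $n\ge2$, this same inequality gives improvement for all spherical densities and all continuous nondecreasing concave functions of the squared error (Theorem 1). This yields dominance under every S-Hellinger distance, for scale mixture targets and a fixed predictive shape (Theorem 2). In place of the tangent bound, we integrate the differential inequality up to a level surface of the pseudo-marginal. A weighted inequality of isoperimetric type then controls the resulting boundary term.

Section 2 treats the point estimation problem and gives examples. Section 3 transfers the result to predictive densities, examines the necessity of the hypotheses, and returns to the normal case with known variance. Section 4 concludes. The weighted inequality is proved in the appendix.

## 2. Pseudo-Bayes estimation in the spherical case

Call a positive $C^2$ function $M$ on $\mathbb R^d\times(0,\infty)$ *regular* if $\partial_sM<0$ and $M(x,\cdot)$ maps $(0,\infty)$ onto $(0,\infty)$ for each $x$. The associated *regular pseudo-Bayes estimator* is

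$$\hat\theta_M=X+G(X,S),\qquad G=-\frac{\nabla_xM}{2\,\partial_sM}.\tag{4}$$

This is the form taken by generalized Bayes estimators in the normal model with unknown variance and scale-invariant quadratic loss, $M$ being the marginal density. We assume no symmetry of $M$ in $x$. The usual sufficient condition for improvement under quadratic loss is

$$\mathcal D:=2\operatorname{div}_xG+\frac{n-2}{s}\|G\|^2+2\,\partial_s\|G\|^2\le0.\tag{5}$$

The first lemma expresses (5) through the level surfaces of $M$.

**Lemma 1.** *Let $M$ be regular. For each $t>0$, the equation $M(x,\psi_t(x))=t$ defines a positive $C^2$ function $\psi_t$ on $\mathbb R^d$, and $\psi_t\downarrow0$ as $t\uparrow\infty$. Moreover,*

$$\nabla\psi_t=2G(x,\psi_t),\qquad \mathcal D(x,\psi_t)=\frac4N\,\psi_t^{1-N/4}\,\Delta\big(\psi_t^{N/4}\big).$$

*In particular, $\mathcal D\equiv0$ only if $G\equiv0$.*

**Proof.** The properties of $\psi_t$ and the first formula follow from regularity and the implicit function theorem. Taking the divergence of that formula gives $\Delta\psi_t=2\operatorname{div}_xG+2\partial_s\|G\|^2$. Hence

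$$\mathcal D=\Delta\psi_t+\frac{n-2}{4}\,\frac{\|\nabla\psi_t\|^2}{\psi_t},$$

which is the second formula. If $\mathcal D\equiv0$, every $\psi_t^{N/4}$ is positive and harmonic on $\mathbb R^d$, hence constant, and so $G\equiv0$. □

Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, and put

$$v(z)=1-\|z\|^2,\qquad \mu(dz)=v(z)^{n/2-1}dz\quad\text{on }\mathbb B.$$

Define the continuous increasing function $\Lambda$ by

$$\Lambda\big(\mu\{\|z\|<c\}\big)=\int_{\|z\|<c}\|z\|^2d\mu,\qquad 0\le c\le1.$$

For a positive $C^1$ function $\psi$, put

$$\Omega(\psi)=\{z\in\mathbb B:\psi<v\},\qquad \mathcal E(\psi)=\int_{\Omega(\psi)}\Big(\|z\|^2v^{n/2-1}-\tfrac14\|\nabla\psi\|^2\psi^{n/2-1}\Big)dz.$$

Among sets of given $\mu$-measure, the centred ball has the smallest second moment. The next proposition shows that the gradient term in $\mathcal E$ always compensates for the excess.

**Proposition 1.** *If $n\ge2$, every positive $\psi\in C^1(\mathbb R^d)$ satisfies*

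$$\mathcal E(\psi)\le\Lambda\big(\mu(\Omega(\psi))\big).\tag{6}$$

The proof is given in Section 5.2. The link with estimation is the following identity.

**Lemma 2.** *Let $M$ be regular, $\delta(z)=z+G(z,v(z))$ and $\Omega_t=\Omega(\psi_t)$. Then*

$$\int_{\Omega_t}\|\delta\|^2d\mu=\mathcal E(\psi_t)+\frac12\int_{\Omega_t}\int_{\psi_t(z)}^{v(z)}\mathcal D(z,s)\,s^{n/2-1}ds\,dz.\tag{7}$$

**Proof.** The vector field

$$\Phi(z)=\int_{\psi_t(z)}^{\max\{\psi_t(z),v(z)\}}G(z,s)\,s^{n/2-1}ds$$

is Lipschitz, has compact support in $\mathbb B$, and vanishes outside $\Omega_t$. Hence $\int_{\Omega_t}\operatorname{div}\Phi=0$. By the definition of $\mathcal D$,

$$s^{n/2-1}\operatorname{div}_xG=\tfrac12s^{n/2-1}\mathcal D-\partial_s\big(s^{n/2-1}\|G\|^2\big).$$

Using $\nabla v=-2z$ and $\nabla\psi_t=2G(z,\psi_t)$, we find on $\Omega_t$ that

$$\operatorname{div}\Phi=\frac12\int_{\psi_t}^v\mathcal D\,s^{n/2-1}ds-\big(\|\delta\|^2-\|z\|^2\big)v^{n/2-1}-\tfrac14\|\nabla\psi_t\|^2\psi_t^{n/2-1}.$$

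Integration gives (7). □

**Theorem 1 (Concave loss).** *In model (1), let $n\ge2$, and let $M$ be regular and satisfy (5). For every $p$, every $\theta$, and every continuous nondecreasing concave function $\ell$ on $[0,\infty)$,*

$$E\,\ell(\|\hat\theta_M-\theta\|^2)\le E\,\ell(\|X-\theta\|^2).\tag{8}$$

*The inequality is strict at every $\theta$ if, in addition, $G\not\equiv0$, $\ell$ is strictly increasing, the sampling law has unbounded support, and the right side is finite.*

**Proof.** Write

$$\ell(t)=\ell(0)+\int_{(0,\infty]}\min(t,T)\,\nu(dT),\tag{9}$$

where $\nu((t,\infty])$ is the right derivative of $\ell$ at $t$. It suffices to prove (8) for the losses $\min(t,T)$.

Condition on $R^2=\|X-\theta\|^2+S$. Then $Z=(X-\theta)/R$ has law proportional to $\mu$, and $S=R^2v(Z)$. Replacing $M$ by $M(\theta+Rz,R^2s)$ preserves regularity and (5), and divides $G$ by $R$. We may therefore take $\theta=0$ and $R=1$. We must show that

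$$\int\min(\|\delta\|^2,T)\,d\mu\le\int\min(\|z\|^2,T)\,d\mu,\qquad 0<T\le\infty.\tag{10}$$

In (7), bound $\mathcal E(\psi_t)$ by $\int\|z\|^2d\mu$ and let $t\to\infty$. Monotone convergence gives

$$\int\|\delta\|^2d\mu\le\int\|z\|^2d\mu+\frac12\int_{\mathbb B}\int_0^{v(z)}\mathcal D\,s^{n/2-1}ds\,dz.\tag{11}$$

This proves (10) for $T\ge1$.

Let $T<1$ and $a=\mu\{\|z\|^2<T\}$. Put $F(z)=M(z,v(z))$, so that

$$\Omega_t=\{F<t\},\qquad \nabla F=-2(\partial_sM)\,\delta.$$

Choose $t$ with $\mu\{F<t\}\le a\le\mu\{F\le t\}$. Then choose a set $A$ with $\{F<t\}\subset A\subset\{F\le t\}$ and $\mu(A)=a$. The gradient of $F$ vanishes almost everywhere on $\{F=t\}$, so $\delta$ does too. By (5), (6) and (7),

$$\int_A\|\delta\|^2d\mu=\int_{\Omega_t}\|\delta\|^2d\mu\le\Lambda(\mu(\Omega_t))\le\Lambda(a).$$

The left side of (10) is thus at most $\Lambda(a)+T(\mu(\mathbb B)-a)$, which is its right side. This proves (8).

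If $G\not\equiv0$, Lemma 1 gives a point $(x_0,s_0)$ at which $\mathcal D<0$. When $R^2>\|x_0-\theta\|^2+s_0$, the last term of (11) is negative. In the original scale, the conditional inequality is then strict for all $T\ge R^2$. A strictly increasing $\ell$ has $\nu((R^2,\infty])>0$, and such values of $R$ have positive probability when the support is unbounded. Hence (8) is strict. □

**Example 1 (Superharmonic type estimators).** Let $m$ be a positive $C^2$ function on $\mathbb R^d$. Then $M(x,s)=m(x)s^{-N/2}$ is regular, and gives

$$\hat\theta_m=X+\frac{S}{n+2}\nabla\log m(X),\qquad \mathcal D=\frac{4s}{N}\,\frac{\Delta\sqrt m}{\sqrt m}.\tag{12}$$

Here (5) is the condition of Stein (1981) that $\sqrt m$ be superharmonic. For instance, a finite sum

$$\sqrt{m(x)}=\sum_j(b_j+\|x-x_j\|^2)^{-(d-2)/2},\qquad b_j>0,$$

gives shrinkage towards several points, in the manner of George (1986).

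**Example 2 (Baranchik type estimators).** Following Baranchik (1970), let

$$\hat\theta=\Big(1-\frac{k(V)}{V}\Big)X,\qquad V=\frac{\|X\|^2}{S},$$

where $k$ is nondecreasing and $0\le k\le2(d-2)/(n+2)$. Suppose first that $k$ is smooth and vanishes near $0$, and take

$$M(x,s)=\frac1s\exp\Big(-\int_0^{\|x\|^2/s}\frac{k(t)}{t(1+k(t))}\,dt\Big).$$

Then $\partial_s\log M=-1/\{s(1+k)\}$, so $M$ is regular, and $\hat\theta_M=\hat\theta$. As in Efron and Morris (1976),

$$\mathcal D=-\frac kV\{2(d-2)-(n+2)k\}-4k'(1+k)\le0.$$

A general $k$ is an almost everywhere limit of such functions. Bounded convergence for the losses $\min(t,T)$ with $T<\infty$, followed by monotone convergence and (9), extends (8) to the whole class. In particular, (8) holds for the James–Stein estimator $(1-aS/\|X\|^2)X$ and for its positive part whenever $0\le a\le2(d-2)/(n+2)$.

## 3. Plug-in type estimators in the spherical case

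### 3.1. Duality with concave losses

Let $\mathcal C_\alpha$ be the class of densities $q\in L^{1+\alpha}(\mathbb R^d)$ for which $q^\beta(y)$ is a convex nonincreasing function of $\|y\|^2\in(0,\infty)$. A scale mixture of centred normals is log-convex in $\|y\|^2$, by Hölder's inequality. It therefore belongs to $\mathcal C_\alpha$ as soon as it belongs to $L^{1+\alpha}$. Spherical normal and Student densities belong to $\mathcal C_\alpha$ for every $\alpha$.

The next lemma extends the duality used by Kubokawa et al. (2015) and by Ommane and Ouassou (2019). Its proof uses the description of projected spherical laws in Eaton (1981).

**Lemma 3.** *If $q,q_0\in\mathcal C_\alpha$, then $D_{S_\alpha}(\theta,\hat q_{\hat\theta})=\ell(\|\hat\theta-\theta\|^2)$, where $\ell$ is bounded, continuous, nondecreasing and concave. If $q>0$ everywhere, $\ell$ is strictly increasing.*

**Proof.** Expanding (2) gives

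$$\ell(t)=\beta^{-1}\big\{\|q^\beta\|_2^2+\|q_0^\beta\|_2^2-2K(t)\big\},\qquad K(\|x\|^2)=(q^\beta*q_0^\beta)(x).$$

A convolution of two $L^2$ functions is bounded, continuous and tends to zero at infinity. It remains to show that $K$ is convex and nonincreasing.

Both $q^\beta$ and $q_0^\beta$ are positive mixtures of the functions $h_T(y)=(T-\|y\|^2)_+$. Up to a constant, $h_T$ is the density of the first $d$ coordinates of a uniform vector on the sphere of radius $\sqrt T$ in $\mathbb R^{d+4}$. The sum of two independent vectors of this kind is spherical and has no atom at zero. Its law is therefore a mixture of uniform laws on spheres. Thus $h_T*h_{T'}$ is again a positive mixture of functions $h_{T''}$, and Tonelli's theorem gives the claim.

If $q>0$, then $K>0$. A positive convex function that tends to zero is strictly decreasing. □

For $q=\mathcal N_d(0,\sigma_y^2I_d)$ and $q_0=\mathcal N_d(0,\sigma_0^2I_d)$, one recovers the reflected normal loss:

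$$\ell(t)=C_1-C_2\exp\Big(-\frac{\beta t}{2(\sigma_y^2+\sigma_0^2)}\Big),\qquad C_2>0.\tag{13}$$

### 3.2. Dominating estimators over the equivariant estimator

**Theorem 2 (Spherical case).** *In model (1), let $n\ge2$, and let $M$ be regular and satisfy (5). For every sampling density $p$, every $\alpha\in[0,1]$ and all $q,q_0\in\mathcal C_\alpha$,*

$$R_{S_\alpha}(\theta,\hat q_{\hat\theta_M})\le R_{S_\alpha}(\theta,\hat q_X)\qquad\text{for all }\theta\in\mathbb R^d.\tag{14}$$

*The inequality is strict at every $\theta$ if $G\not\equiv0$, $q>0$ and the sampling law has unbounded support. Inequality (14) also holds for all the estimators of Example 2.*

**Proof.** Apply Theorem 1 and Example 2 to the bounded loss of Lemma 3. □

**Remark 1.** The centre depends on none of $p$, $q$, $q_0$ and $\alpha$, so the target $q$ may itself be unknown. The shape $q_0$ is not allowed to depend on $S$. It may depend on further residuals $U'$ if $(X-\theta,U,U')$ has a spherical density, because model (1) then holds conditionally on $U'$.

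The next theorem shows that (5) is exact within the class (12), and that the hypothesis $n\ge2$ cannot be removed.

**Theorem 3 (Necessity of the conditions).** *Fix $\alpha\in[0,1]$, and consider the estimators $\hat\theta_m$ of (12), with $m$ positive and $C^2$.*

*(a) Let $n\ge2$, and fix $q$ and $q_0$ as in (13). Then (14) holds for every sampling density $p$ if and only if $\sqrt m$ is superharmonic.*

*(b) Let $n=1$. There exist $m$ with $\sqrt m$ superharmonic, a sampling density $p$, and $q,q_0\in\mathcal C_\alpha$ for which (14) fails. In particular, Theorem 1 is false for $n=1$.*

**Proof.** For every $n\ge1$, integration by parts with $\nabla v^{N/2}=-Nz\,v^{n/2}$ gives the classical identity

$$E\big[\|\hat\theta_m-\theta\|^2-\|X-\theta\|^2\,\big|\,R\big]=\frac4{N^2}\,E\Big[S^2\,\frac{\Delta\sqrt m}{\sqrt m}(X)\,\Big|\,R\Big].\tag{15}$$

For part (a), sufficiency is Theorem 2. Suppose that $\Delta\sqrt m(\theta)>0$, and let $(X-\theta,U)$ be uniform on a ball of radius $\varepsilon$. The two squared errors are $O(\varepsilon^2)$ and differ by $O(\varepsilon^3)$. By (13), the risk difference is $\ell'(0)$ times the quadratic risk difference, plus $O(\varepsilon^5)$. By (15), the quadratic risk difference is at least a positive multiple of $\varepsilon^4$. Hence (14) fails for small $\varepsilon$.

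For part (b), we first construct $m$. Take a smooth nonnegative radial function that is supported in $\{1<\|x\|<4\}$ and positive on $\{2\le\|x\|\le3\}$. Its Newtonian potential $h$ is constant on $\mathbb B$, and we normalize this constant to $1$. Let $\chi$ be smooth, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. For small $\varepsilon>0$, the function $\sqrt m=h+\varepsilon\chi x_1$ is positive and superharmonic, and equals $1+\varepsilon x_1$ on $\mathbb B$.

Take $\theta=0$ and $R=1$. Then

$$\delta(z)=z+\frac{2\varepsilon v(z)}{3(1+\varepsilon z_1)}\,e_1,$$

where $e_1$ is the first coordinate vector. By (15), $\int\|\delta\|^2d\mu=\int\|z\|^2d\mu$. Also $1-\|\delta\|^2=vH$, where

$$H(z)=\frac{1-\varepsilon z_1/3}{1+\varepsilon z_1}-\frac{4\varepsilon^2v(z)}{9(1+\varepsilon z_1)^2}$$

is positive on the closed ball for small $\varepsilon$. Use polar coordinates and substitute $v=\eta t$. As $\eta\downarrow0$,

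$$\begin{aligned}
\eta^{-3/2}&\int\big\{\min(\|\delta\|^2,1-\eta)-\min(\|z\|^2,1-\eta)\big\}d\mu\\
&=\eta^{-3/2}\int_{\mathbb B}\big\{(\eta-v)_+-(\eta-vH)_+\big\}v^{-1/2}dz\;\longrightarrow\;\frac23\int_{\|\omega\|=1}\big(1-H(\omega)^{-1/2}\big)d\omega.
\end{aligned}$$

With $y=\varepsilon\omega_1$,

$$H(\omega)^{-1/2}=\Big(\frac{1+y}{1-y/3}\Big)^{1/2}=1+\frac23y+\frac2{27}y^3-\frac2{81}y^4+O(y^5).$$

The odd terms integrate to zero, so the limit is positive for small $\varepsilon$.

Thus, for suitable $\varepsilon$ and $\eta$, the estimator $\hat\theta_m$ is strictly worse than $X$ under the loss $\min(t,1-\eta)$, given $R=1$. By continuity in $R$, the same holds when $(X,U)$ is uniform on a thin shell around the unit sphere.

Finally, take $q^\beta\propto(1-\eta-\|y\|^2)_+$ and $q_0^\beta\propto(\rho^2-\|y\|^2)_+$. As $\rho\downarrow0$, a positive multiple of $K(t)$ converges uniformly to $(1-\eta-t)_+$. Hence (14) fails for small $\rho$. □

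### 3.3. The normal case with known variance

The setting of Ommane and Ouassou (2019) is recovered by letting $n\to\infty$. The true variance $\sigma_x^2$ then appears in place of $\sigma_s^2$.

**Corollary 1.** *Let $X\sim\mathcal N_d(\theta,\sigma_x^2I_d)$ and $\hat\theta=X+\sigma_x^2\nabla\log m(X)$, where $m$ is positive and $C^2$ and $\sqrt m$ is superharmonic. Then (8) and (14) hold for $\hat\theta$. If $m$ is not constant and $q,q_0$ are as in (13), then (14) is strict at every $\theta$; in particular, $\hat q_{\hat\theta}$ dominates $\hat q_{mre}$ when $\sigma_0^2=\sigma_y^2+\beta\sigma_x^2$.*

**Proof.** Adjoin an independent $U\sim\mathcal N_n(0,\sigma_x^2I_n)$ and apply Theorem 1 to (12). Since $S/(n+2)\to\sigma_x^2$ in probability, (8) passes to the limit for each loss $\min(t,T)$ with $T<\infty$. Monotone convergence, (9) and Lemma 3 give (8) and (14).

For the loss (13), the measure $\nu$ has a positive density on $(0,\infty)$. Equality in (14) would thus force equality for all $T$, and hence equality of the quadratic risks. By Stein's identity, their difference is $4\sigma_x^4E[\Delta\sqrt m(X)/\sqrt{m(X)}]$. The identity applies by truncation, because (8) gives $E\|\hat\theta-X\|^2<\infty$ and the integrand has one sign. The difference is negative unless $\sqrt m$ is harmonic, and hence constant. □

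For $\alpha=0$ and $\alpha=1$, $\hat q_{mre}$ is minimax (Ghosh, Mergel and Datta, 2008; Kubokawa et al., 2015), so its dominators are minimax too. We use no optimality property of $\hat q_{mre}$ for other values of $\alpha$.

Unlike Theorem 3 of Ommane and Ouassou (2019), Corollary 1 restricts the form of the estimator. The next proposition shows that some restriction is unavoidable.

**Proposition 2.** *In the normal setting of (3), let $w>\sigma_s^2$. There is an estimator $\hat\theta$ such that $\hat\theta(W)$ dominates $W\sim\mathcal N_d(\theta,wI_d)$ under quadratic loss, while $R_{S_\alpha}(0,\hat q_{\hat\theta})>R_{S_\alpha}(0,\hat q_{mre})$.*

**Proof.** Fix $w'\in(\sigma_s^2,w)$, and define three vector fields.

- Let $g_1(x)=\chi(x)(-x_2,x_1,0,\dots,0)$, where $\chi\not\equiv0$ is smooth, radial and compactly supported. Then $\operatorname{div}g_1=0$ and $x\cdot g_1=0$.
- Let $g_2$ be the gradient of the Newtonian potential for which $2w'\operatorname{div}g_2=-\|g_1\|^2$. It is smooth and is $O(\|x\|^{1-d})$ at infinity.
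- Let $g_3(x)=-x/(1+\|x\|^2)$. Then $\operatorname{div}g_3\le-1/(1+\|x\|^2)$.

Put $\hat\theta(x)=x+g(x)$ with $g=\varepsilon g_1+\varepsilon^2g_2+\varepsilon^3g_3$ and $0<\varepsilon\le1$. For a constant $C$ independent of $\varepsilon$,

$$\|g\|^2\le\frac w{w'}\,\varepsilon^2\|g_1\|^2+\frac{C\varepsilon^4}{1+\|x\|^2}.$$

Hence, for small $\varepsilon$,

$$2w\operatorname{div}g+\|g\|^2\le\frac{C\varepsilon^4-2w\varepsilon^3}{1+\|x\|^2}<0,$$

and Stein's identity gives the quadratic dominance.

On the other hand, uniformly in $x$,

$$\|\hat\theta(x)\|^2-\|x\|^2=\varepsilon^2\big(\|g_1\|^2+2x\cdot g_2\big)+O(\varepsilon^3).$$

By (3) and (13), the product of $\ell'(\|x\|^2)$ and the $\mathcal N_d(0,\sigma_x^2I_d)$ density is proportional to the density of $W_s\sim\mathcal N_d(0,\sigma_s^2I_d)$. By Stein's identity again, the risk difference at $0$ is

$$C'\varepsilon^2\big(1-\sigma_s^2/w'\big)E\|g_1(W_s)\|^2+O(\varepsilon^3),\qquad C'>0.$$

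This is positive for small $\varepsilon$. □

## 4. Conclusion and perspectives

With at least two residual degrees of freedom, a regular pseudo-Bayes estimator that satisfies the quadratic condition (5) needs no adjustment for the spherical sampling density, the concave loss, or the S-Hellinger index. For a fixed predictive shape, this provides the dominance results for scale mixtures and unknown scale that Ommane and Ouassou (2019) asked for, in models with a residual vector. With one residual degree of freedom, the quadratic result (15) survives but its extension to concave losses does not.

We have not treated predictive shapes that depend on the same statistic $S$ as the centre, and we do not claim that the dominating densities are admissible. The case $n=1$ with normal sampling is also left open.

## 5. Appendix

### 5.1. Auxiliary lemmas

In this subsection $n\ge2$, $y\in(-1,1)$ and $v(y)=1-y^2$. Put

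$$J(f;c,y_1,y_2)=\int_{-c}^cy^2f-\int_{y_1}^{y_2}y^2f+\frac2N\big\{(c+y_1)(vf)(y_1)+(c-y_2)(vf)(y_2)\big\}.$$

We first treat a family of weights with a Möbius symmetry.

**Lemma 4.** *Let $0<b<y_2<1$ and $-b<y_1<y_2$. Let $\kappa\in\mathbb R$ satisfy $1-\kappa y>0$ on $[-b,y_2]$, and let $f=v^{n/2-1}(1-\kappa y)^{-n/2}$. If $\int_{y_1}^{y_2}f=\int_{-b}^bf$, then $J(f;b,y_1,y_2)\ge0$.*

**Proof.** Slide $[-b,b]$ to $[y_1,y_2]$ through the intervals $I_t=[x_1(t),x_2(t)]$ defined by

$$\int_{-b}^{x_1}f=\int_b^{x_2}f=t,\qquad\text{so that }x_i'=1/f(x_i).$$

Let $Q(t)=J(f;b,x_1,x_2)$, which vanishes at $t=0$. Put

$$y^*=\frac{\kappa-y}{1-\kappa y},\qquad P_i=1-\kappa x_i,\qquad \Sigma=x_1+x_2-\kappa(1+x_1x_2),\qquad \Gamma=\frac{x_2-x_1}{P_1+P_2}.$$

Since $(vf)'=\frac n2(y^*-y)f$, differentiation gives

$$Q'=\frac nN\big\{x_1x_1^*-x_2x_2^*-b(x_1-x_1^*+x_2-x_2^*)\big\}.\tag{16}$$

We have the identities

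$$x_1x_1^*-x_2x_2^*=\frac{v(x_1)}{P_1}-\frac{v(x_2)}{P_2}=\frac{(x_2-x_1)\Sigma}{P_1P_2},\qquad x_1-x_2^*=\frac\Sigma{P_2},\qquad x_2-x_1^*=\frac\Sigma{P_1}.\tag{17}$$

Substituting them in (16), and differentiating $\Gamma$, we obtain

$$Q'=\frac nN\,\frac{P_1+P_2}{P_1P_2}\,\Sigma\,(\Gamma-b),\qquad
\Gamma'=\frac{2\big\{(v(x_1)/P_1)^{n/2-1}-(v(x_2)/P_2)^{n/2-1}\big\}}{(P_1+P_2)^2f(x_1)f(x_2)}.$$

Because $n\ge2$, (17) shows that $\Gamma'\ge0$ where $\Sigma\ge0$, and $\Gamma'\le0$ where $\Sigma\le0$. Also $\Gamma(0)=b$. Hence $Q'\ge0$ as long as $\Sigma$ has not changed sign.

The sign of $\Sigma$ is that of $(x_1+x_2)/(1+x_1x_2)-\kappa$. This fraction increases strictly from $0$ and stays below $1$. So $\Sigma$ changes sign at most once, from negative to positive, and only if $0<\kappa<1$. Suppose that it does so at $t_0$.

In that case $y\mapsto y^*$ is a decreasing involution of $(-1,1)$. It preserves the function $v/(1-\kappa y)$ and the measure $dy/v$, and therefore the measure $f\,dy$. By (17) it exchanges the endpoints of $I_{t_0}$. It thus maps $I_t$ onto $I_{2t_0-t}$ for $0\le t\le t_0$, the slide being continued if necessary.

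Under $(x_1,x_2)\mapsto(x_2^*,x_1^*)$, expression (16) changes sign and $\Gamma$ is unchanged. Therefore $Q(2t_0-t)=Q(t)\ge0$ for $0\le t\le t_0$, and $\Gamma(2t_0)=b$. For $t>2t_0$ we have $\Sigma>0$, hence $\Gamma\ge b$ and $Q'\ge0$. Thus $Q\ge0$ throughout. □

**Lemma 5.** *Let $w$ be positive, continuous and log-concave on $[-1,1]$, and let $f=v^{n/2-1}w$. If $0<c<1$, $-1<y_1<y_2<1$ and $\int_{y_1}^{y_2}f=\int_{-c}^cf$, then $J(f;c,y_1,y_2)\ge0$.*

**Proof.** If the two intervals coincide, then $J=0$. Otherwise, by reflection, we may assume that $y_1>-c$ and $y_2>c$. Put $y_-=\min(c,y_1)$ and $y_+=\max(c,y_1)$, so that $\int_{-c}^{y_-}f=\int_{y_+}^{y_2}f$.

For $\lambda>-1/(y_2-y_1)$, let

$$L(y)=1+\lambda(y-y_1),\qquad \tilde f=w(y_1)\,v^{n/2-1}L^{-n/2}\quad\text{on }\{L>0\}.$$

As $\lambda$ runs through its range, $\int_{y_+}^{y_2}\tilde f$ decreases continuously from $\infty$ to $0$, because $n\ge2$. Choose $\lambda$ so that this integral equals $\int_{y_+}^{y_2}f$.

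The function $\log(f/\tilde f)$ is concave. It vanishes at $y_1$ and at some $y_0\in(y_+,y_2)$. Hence $f\ge\tilde f$ on $[y_1,y_0]$, and $f\le\tilde f$ elsewhere on $\{L>0\}$. In particular,

$$f(y_2)\le\tilde f(y_2),\qquad \int_{y_+}^{y_2}y^2(f-\tilde f)=\int_{y_+}^{y_2}(y^2-y_0^2)(f-\tilde f)\le0.$$

Let $f_0=f$ on $[-c,y_-]$ and $f_0=\tilde f$ on $(y_-,c]$. Then $\int_{-c}^cf_0=\int_{y_1}^{y_2}\tilde f$, and $f_0\le\tilde f$ wherever $L>0$. Moreover,

$$J(f;c,y_1,y_2)\ge\int_{-c}^cy^2f_0-\int_{y_1}^{y_2}y^2\tilde f+\frac2N\big\{(c+y_1)(v\tilde f)(y_1)+(c-y_2)(v\tilde f)(y_2)\big\}.\tag{18}$$

The expression in braces is increasing in $c$. We distinguish two cases.

*Case 1: $L(0)>0$.* There is $b\in(0,c]$ such that $L>0$ on $[-b,y_2]$ and $\int_{-b}^b\tilde f=\int_{-c}^cf_0$. If $L(-c)>0$, this follows from $f_0\le\tilde f$. Otherwise it follows because $\tilde f$ is not integrable at the zero of $L$, which lies in $[-c,0)$.

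Since $f_0\le\tilde f$ on $[-b,b]$ and the masses agree,

$$\int_{-c}^cy^2f_0-\int_{-b}^by^2\tilde f=\int_{-c}^c(y^2-b^2)\big(f_0-\tilde f\,\mathbf 1_{[-b,b]}\big)\ge0.$$

So the right side of (18) is at least $J(\tilde f;b,y_1,y_2)$. The intervals $[-b,b]$ and $[y_1,y_2]$ have the same $\tilde f$-mass and $y_2>b$, so $y_1>-b$. Lemma 4 applies with $\kappa=-\lambda/L(0)$.

*Case 2: $L(0)\le0$.* Then $\lambda y\ge L(y)>0$ on $[y_1,y_2]$. In (18), drop the first integral and replace $c$ by $0$ in the braces. This gives

$$J\ge-\int_{y_1}^{y_2}\Big\{y^2\tilde f+\frac2N(yv\tilde f)'\Big\}=\frac1N\int_{y_1}^{y_2}\Big(ny^2+nv\,\frac{\lambda y}{L}-2\Big)\tilde f\ge\frac{n-2}N\int_{y_1}^{y_2}\tilde f\ge0.\qquad\square$$

We now pass from intervals to functions by integrating over level sets, in the spirit of Talenti (1976). For $f$ as in Lemma 5, define $c(a)$ by $\int_{-c(a)}^{c(a)}f=a$, and put

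$$\Lambda_f(a)=\int_{-c(a)}^{c(a)}y^2f=\int_0^ac(t)^2dt.$$

The function $\Lambda_f$ is convex and vanishes at $0$, so it is superadditive.

**Lemma 6.** *Let $w$ and $f$ be as in Lemma 5. Let $\varphi$ be a polynomial that is positive on $[-1,1]$, and let $O=\{y\in(-1,1):\varphi<v\}$. Then*

$$\int_O\Big(y^2f-\tfrac14\varphi'^{\,2}\varphi^{n/2-1}w\Big)\le\Lambda_f\Big(\int_Of\Big).\tag{19}$$

**Proof.** Put $\zeta=(\varphi/v)^{N/4}$ and $\xi=(2/N)v\zeta'$. The function $\zeta$ has finitely many critical points and tends to infinity at $\pm1$. We have $O=\{\zeta<1\}$ and

$$\tfrac14\varphi'^{\,2}\varphi^{n/2-1}=v^{n/2-1}(\xi-y\zeta)^2.$$

The left side of (19) is therefore

$$\int_O\big\{y^2(1-\zeta^2)+2y\zeta\xi-\xi^2\big\}f.\tag{20}$$

For $0<t<1$, let $O_t=\{\zeta<t\}$, $a_t=\int_{O_t}f$ and $c_t=c(a_t)$. Apply Lemma 5 to each component $(y_1,y_2)$ of $O_t$. The radius attached to each component is at most $c_t$. Summing over the components and using superadditivity, we get

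$$\int_{O_t}y^2f+\frac2N\sum\big[yvf\big]_{y_1}^{y_2}\le\Lambda_f(a_t)+\frac{2c_t}N\sum\big\{(vf)(y_1)+(vf)(y_2)\big\}.\tag{21}$$

Since $t\mapsto a_t$ is continuous, the map $y\mapsto a_{\zeta(y)}$ carries $f\,dy$ on $O_t$ to Lebesgue measure on $(0,a_t)$. Hence $\Lambda_f(a_t)=\int_{O_t}c_\zeta^2f$.

Multiply (21) by $2t$ and integrate over $(0,1)$. In the two sums, substitute $t=\zeta(y)$ on each interval where $\zeta$ is monotone. The result is

$$\int_O\big\{y^2(1-\zeta^2)+2y\zeta\xi\big\}f\le\int_O\big\{c_\zeta^2(1-\zeta^2)+2c_\zeta\zeta|\xi|\big\}f.$$

So (20) is at most

$$\int_O\big\{c_\zeta^2-(c_\zeta\zeta-|\xi|)^2\big\}f\le\int_Oc_\zeta^2f=\Lambda_f\Big(\int_Of\Big).\qquad\square$$

### 5.2. Proof of Proposition 1

We use the localization lemma of Lovász and Simonovits (1993), in the form given by Kannan et al. (1995).

> Let $h_1,h_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $z_0,z_1\in\mathbb R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(t)^{d-1}h_i((1-t)z_0+tz_1)\,dt>0$ for $i=1,2$.

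**Reduction to polynomials.** Choose polynomials $\psi_j>\psi$ that converge to $\psi$ in $C^1(\overline{\mathbb B})$. The indicators of $\Omega(\psi_j)$ converge pointwise to that of $\Omega(\psi)$, so both sides of (6) converge. We may thus assume that $\psi$ is a polynomial, positive on $\overline{\mathbb B}$. The set $\Omega'=\{z\in\mathbb B:\psi\le v\}$ is then compact, and differs from $\Omega=\Omega(\psi)$ by a null set.

**Reduction to a segment.** Suppose that (6) fails. By continuity of $\Lambda$, there is $c<1$ with

$$\mu\{\|z\|<c\}>\mu(\Omega),\qquad \mathcal E(\psi)>\int_{\|z\|<c}\|z\|^2d\mu.$$

Consider the following functions, extended by zero outside $\mathbb B$:

$$\begin{aligned}
h_1&=\big(\mathbf 1_{\{\|z\|<c\}}-\mathbf 1_{\Omega'}\big)v^{n/2-1},\\
h_2&=\big(\mathbf 1_\Omega-\mathbf 1_{\{\|z\|\le c\}}\big)\|z\|^2v^{n/2-1}-\tfrac14\mathbf 1_{\Omega'}\|\nabla\psi\|^2\psi^{n/2-1}.
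\end{aligned}$$

They are bounded and lower semicontinuous, and have positive integrals. The localization lemma provides a weighted segment on which both integrals are positive. This segment is not a point, because $h_1(z)>0$ implies $h_2(z)\le0$. It also meets $\{\|z\|<c\}$, since $h_1$ is positive somewhere on it.

Write its line as $z=z_*+\rho y\omega$, $y\in\mathbb R$, where $\|\omega\|=1$, $z_*\perp\omega$ and $\rho^2=1-\|z_*\|^2$. The weight on the segment, extended by zero, is an integrable log-concave function of $y$. Convolving it with a sufficiently narrow normal density preserves both strict inequalities. We obtain in this way a positive, continuous, log-concave weight $w$ on $\mathbb R$.

**The contradiction.** Put

$$\varphi(y)=\rho^{-2}\psi(z_*+\rho y\omega),\qquad f(y)=(1-y^2)^{n/2-1}w(y),\qquad b=\rho^{-1}\sqrt{c^2-\|z_*\|^2},$$

and let $O$ be as in Lemma 6. Along the line,

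$$v(z)=\rho^2(1-y^2),\qquad \|z\|^2=\|z_*\|^2+\rho^2y^2,\qquad \|\nabla\psi\|\ge\rho\,|\varphi'|.$$

The inequality for $h_1$ gives $\int_Of<\int_{-b}^bf$. The inequality for $h_2$, divided by $\rho^{n-2}$, gives

$$\rho^2\Big\{\int_O\Big(y^2f-\tfrac14\varphi'^{\,2}\varphi^{n/2-1}w\Big)-\int_{-b}^by^2f\Big\}>\|z_*\|^2\Big(\int_{-b}^bf-\int_Of\Big)\ge0.$$

By Lemma 6 and the monotonicity of $\Lambda_f$, the expression in braces is at most zero. This contradiction proves (6). □
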